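# A Short Proof of Strong Convergence for the Projection and Contraction Algorithm with Extrapolations from the Past

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the strong convergence theorem of Shehu and Bai for their projection and contraction algorithm with extrapolation from the past. As in their work, the variational inequality is solvable, the operator is pseudo-monotone and Lipschitz continuous on a Hilbert space and satisfies a weak closedness condition at zero, and the anchoring weights tend to zero and have infinite sum. The proof rests on one recursion and needs neither a preliminary bound on the iterates nor a subsequence lemma for real sequences. It also removes an auxiliary parameter: the step size factor $\mu\in(0,1/2)$ and the relaxation factor $\gamma\in[0,2]$ can be chosen independently.

**Keywords:** variational inequality, pseudo-monotone operator, projection and contraction algorithm, Halpern iteration, strong convergence

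**AMS subject classifications.** 47J20, 47J25, 65K15

## 1 Introduction

Let $\mathbb H$ be a real Hilbert space, $\mathcal C\subset\mathbb H$ a nonempty closed convex set, and $F:\mathbb H\to\mathbb H$ a continuous operator. We consider the variational inequality

$$\text{find } x\in\mathcal C \text{ such that }\ \langle Fx,v-x\rangle\ge0,\quad\forall v\in\mathcal C, \tag{1.1}$$

and write $\mathcal S$ for its set of solutions.

The extragradient method [10], the forward-backward-forward method [17] and the projection and contraction method [8] each evaluate $F$ twice per iteration. Following Popov [13], one evaluation can be saved by reusing the previous one, a device called *extrapolation from the past* in [6]. For the forward-backward-forward method this gives

$$\begin{cases}y_n=P_{\mathcal C}(x_n-\lambda_nFy_{n-1}),\\ x_{n+1}=y_n+\lambda_n(Fy_{n-1}-Fy_n),\end{cases} \tag{1.2}$$

where $P_{\mathcal C}$ is the metric projection; see [3, 16]. Shehu and Bai [15] combined (1.2) with a contraction step, adaptive step sizes and Halpern's anchoring [7] at the starting point $x_0$. Their main result [15, Theorem 3.2] states that the iterates converge strongly to $P_{\mathcal S}(x_0)$, provided that Assumption 3.1 below holds and the anchoring weights satisfy $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

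The proof in [15], which is the only one we know of, has two stages. First, a recursion for a three-term potential and a lemma of Maingé [12] show that the iterates are bounded. This bound then enters a second recursion, which is handled by the subsequence lemma of Saejung and Yotkaew [14]. Izuchukwu et al. [9] use the same two stages for an anchored forward-reflected-backward method for monotone inclusions. For a related pseudo-monotone method with two evaluations, Duvocelle et al. [5] prove boundedness and then distinguish whether or not the error is eventually monotone.

**Our Contributions.** We prove the theorem of [15] directly, using only basic Hilbert space facts.

- **One recursion:** The contraction step does not increase the distance to the projected point $y_n$. With this observation, the recursion follows from evaluating one affine function along one step of the algorithm.
- **No boundedness stage:** We keep the term $-\alpha_n\|x_0-y_n\|^2$, which is discarded in [15]. At every index where the recursion fails to make progress, this term forces $y_n$ to be closer to $x_0$ than any solution is. One weak limit shows that there are only finitely many such indices.
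- **A larger parameter range:** The proof covers all $\mu\in(0,1/2)$ and $\gamma\in[0,2]$. In [15] these parameters are coupled and $\gamma<1$.

**Outline.** Section 2 proves two known facts on pseudo-monotone operators. Section 3 recalls the algorithm, proves its convergence and compares the argument with earlier ones. Section 4 concludes.

## 2 Preliminaries

**Definition 2.1** *An operator $F:\mathbb H\to\mathbb H$ is called*

*(a) pseudo-monotone if $\langle Fu,v-u\rangle\ge0$ implies $\langle Fv,v-u\rangle\ge0$ for all $u,v\in\mathbb H$;*

*(b) $L$-Lipschitz continuous, where $L>0$, if $\|Fu-Fv\|\le L\|u-v\|$ for all $u,v\in\mathbb H$.*

We write $\rightharpoonup$ for weak convergence and use the following textbook facts [2]. Bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, and the norm is weakly lower semicontinuous. The projection satisfies

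$$\langle u-P_{\mathcal C}(u),\,v-P_{\mathcal C}(u)\rangle\le0,\qquad\forall u\in\mathbb H,\ v\in\mathcal C. \tag{2.1}$$

The first lemma is the pseudo-monotone form of Minty's lemma [4]. The second condenses a perturbation argument of Vuong [18], which is also used in [5, 15].

**Lemma 2.1** *Let $F$ be continuous and pseudo-monotone. A point $z\in\mathcal C$ belongs to $\mathcal S$ if and only if $\langle Fv,v-z\rangle\ge0$ for all $v\in\mathcal C$. In particular, $\mathcal S$ is closed and convex.*

**Proof.** Pseudo-monotonicity gives necessity. For sufficiency, replace $v$ by $z+t(v-z)$ with $t\in(0,1]$, divide by $t$ and let $t\to0$. Thus $\mathcal S$ is the subset of $\mathcal C$ defined by a family of continuous affine inequalities in $z$. □

**Lemma 2.2** *Let $F$ be continuous and pseudo-monotone. Suppose that $z_k\in\mathcal C$, $z_k\rightharpoonup z$, $\liminf_k\|Fz_k\|>0$, and $\liminf_k\langle Fz_k,v-z_k\rangle\ge0$ for every $v\in\mathcal C$. Then $z\in\mathcal S$.*

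**Proof.** We have $z\in\mathcal C$ by weak closedness. Fix $v\in\mathcal C$ and, for large $k$, put

$$v_k:=v+\frac{\max\{\langle Fz_k,z_k-v\rangle,0\}}{\|Fz_k\|^2}\,Fz_k .$$

Then $v_k\to v$ and $\langle Fz_k,v_k-z_k\rangle\ge0$. Pseudo-monotonicity gives $\langle Fv_k,v_k-z_k\rangle\ge0$. Since $Fv_k\to Fv$ and $v_k-z_k\rightharpoonup v-z$, we get $\langle Fv,v-z\rangle\ge0$, and Lemma 2.1 applies. □

## 3 Main Results

### 3.1 The Algorithm

**Assumption 3.1** *The set $\mathcal S$ is nonempty, $F:\mathbb H\to\mathbb H$ is pseudo-monotone and $L$-Lipschitz continuous, and for every sequence $\{z_k\}\subset\mathcal C$,*

$$z_k\rightharpoonup z\ \text{ and }\ \liminf_{k\to\infty}\|Fz_k\|=0\quad\Longrightarrow\quad Fz=0 .$$

**Algorithm 3.1** *(Shehu and Bai [15], with a larger parameter range)*

**Initialization.** *Take $\mu\in(0,1/2)$, $\gamma\in[0,2]$, $\{\alpha_n\}\subset[0,1)$, a summable sequence $\{\tau_n\}\subset[0,\infty)$, $\lambda_0>0$ and $x_0,y_{-1}\in\mathbb H$.*

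**Iterative Step.** *For $n\ge0$, compute*

$$\begin{cases}w_n=\alpha_nx_0+(1-\alpha_n)x_n,\\ y_n=P_{\mathcal C}(w_n-\lambda_nFy_{n-1}),\\ u_n=y_n+\lambda_n(Fy_{n-1}-Fy_n),\\ x_{n+1}=u_n-\gamma\beta_nd_n,\end{cases} \tag{3.1}$$

*where*

$$d_n=w_n-u_n,\qquad \beta_n=\begin{cases}\dfrac{\max\{\langle u_n-y_n,d_n\rangle,0\}}{\|d_n\|^2},&d_n\ne0,\\[1mm] 0,&d_n=0.\end{cases}$$

*Then set*

$$\lambda_{n+1}=\begin{cases}\min\Big\{\dfrac{\mu\|y_{n-1}-y_n\|}{\|Fy_{n-1}-Fy_n\|},\ \lambda_n+\tau_n\Big\},&Fy_{n-1}\ne Fy_n,\\[1mm] \lambda_n+\tau_n,&\text{otherwise}.\end{cases} \tag{3.2}$$

**Remark 3.1** This setting contains that of [15].

(i) There the parameters satisfy $0<\mu<\sqrt{\epsilon/(4\epsilon+2)}$ and $0<\gamma<2/(2+\epsilon)$ for some $\epsilon>0$. These conditions imply $\mu<1/2$ and $\gamma<1$.

(ii) Although Assumption 3.1 of [15] writes $F:\mathcal C\to\mathbb H$, that paper poses the problem for $F:\mathbb H\to\mathbb H$ and defines pseudo-monotonicity and Lipschitz continuity on $\mathbb H$. Its proof applies both properties at points that need not lie in $\mathcal C$. We therefore state them on $\mathbb H$.

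The next lemma, whose argument is standard (cf. [11]), is all that we need from the rule (3.2).

**Lemma 3.1** *Let $F$ be $L$-Lipschitz continuous. Then $\inf_n\lambda_n>0$, and there is $\theta\in(0,1/2)$ such that $\|u_n-y_n\|\le\theta\|y_n-y_{n-1}\|$ for all large $n$.*

**Proof.** By (3.2), $\min\{\lambda_n,\mu/L\}\le\lambda_{n+1}\le\lambda_n+\tau_n$. Hence $\lambda_n\ge\min\{\lambda_0,\mu/L\}$, and $\lambda_n+\sum_{k\ge n}\tau_k$ is nonincreasing. So $\{\lambda_n\}$ has a positive limit and $\lambda_n/\lambda_{n+1}\to1$. Since (3.2) also gives

$$\|u_n-y_n\|=\lambda_n\|Fy_{n-1}-Fy_n\|\le\mu\frac{\lambda_n}{\lambda_{n+1}}\|y_n-y_{n-1}\|,$$

any $\theta\in(\mu,1/2)$ will do. □

### 3.2 Strong Convergence Analysis

Since $w_n-\lambda_nFy_{n-1}-y_n=d_n-\lambda_nFy_n$, inequality (2.1) gives

$$\langle d_n,v-y_n\rangle\le\lambda_n\langle Fy_n,v-y_n\rangle,\qquad\forall v\in\mathcal C. \tag{3.3}$$

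Under Assumption 3.1, the point $x^*:=P_{\mathcal S}(x_0)$ is well defined by Lemma 2.1. Put

$$\begin{aligned}a_n&:=\|x_n-x^*\|^2+\|x_n-y_{n-1}\|^2,\\ r_n&:=\|x_n-y_n\|^2+\|x_n-y_{n-1}\|^2,\\ b_n&:=\|x_0-x^*\|^2-\|x_0-y_n\|^2.\end{aligned}$$

**Lemma 3.2** *Let Assumption 3.1 hold and let $\alpha_n\to0$. Then there is $\delta>0$ such that, for all large $n$,*

$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n-\delta r_n. \tag{3.4}$$

**Proof.** By the definition of $\beta_n$, we have $\beta_n\langle u_n-y_n,d_n\rangle=\beta_n^2\|d_n\|^2$. Hence

$$\|x_{n+1}-y_n\|^2=\|u_n-y_n\|^2-\gamma(2-\gamma)\beta_n^2\|d_n\|^2 .$$

Together with Lemma 3.1 and $\|y_n-y_{n-1}\|^2\le2r_n$, this gives, for large $n$,

$$\|x_{n+1}-y_n\|^2\le\|u_n-y_n\|^2\le2\theta^2r_n. \tag{3.5}$$

The function $\varphi(x):=\|x-x^*\|^2-\|x-y_n\|^2$ is affine, with gradient $2(y_n-x^*)$. By (3.3) with $v=x^*$ and Lemma 2.1,

$$\langle d_n,y_n-x^*\rangle\ge\lambda_n\langle Fy_n,y_n-x^*\rangle\ge0,$$

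so $\varphi$ does not increase in the direction $-d_n$. Since $x_{n+1}=w_n-(1+\gamma\beta_n)d_n$, we obtain

$$\varphi(x_{n+1})\le\varphi(w_n)=\alpha_n\varphi(x_0)+(1-\alpha_n)\varphi(x_n)=\alpha_nb_n+(1-\alpha_n)(a_n-r_n).$$

Therefore, by (3.5),

$$a_{n+1}=\varphi(x_{n+1})+2\|x_{n+1}-y_n\|^2\le(1-\alpha_n)a_n+\alpha_nb_n-(1-4\theta^2-\alpha_n)r_n .$$

As $\alpha_n\to0$, we may take $\delta=(1-4\theta^2)/2$. □

**Theorem 3.1** *Let Assumption 3.1 hold, and suppose that $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 3.1 converge strongly to $x^*=P_{\mathcal S}(x_0)$.*

**Proof.** Fix $\eta>0$. We claim that

$$\alpha_nb_n-\delta r_n\le\alpha_n\eta\qquad\text{for all large }n. \tag{3.6}$$

Suppose not. Then $0\le\delta r_n<\alpha_n(b_n-\eta)$ for all $n$ in an infinite set $I$. For these $n$ we have $\eta<b_n\le\|x_0-x^*\|^2$, and so

$$\|x_0-y_n\|^2<\|x_0-x^*\|^2-\eta,\qquad \delta r_n<\alpha_n\|x_0-x^*\|^2. \tag{3.7}$$

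Thus, along $I$, the sequence $\{y_n\}$ is bounded and $r_n\to0$. After shrinking $I$, we may assume that $y_n\rightharpoonup z$ along $I$. By the definition of $r_n$ and (3.5),

$$d_n=\alpha_n(x_0-y_n)+(1-\alpha_n)(x_n-y_n)-(u_n-y_n)\to0\qquad\text{along }I .$$

Since $\inf_n\lambda_n>0$, inequality (3.3) yields $\liminf_{n\in I}\langle Fy_n,v-y_n\rangle\ge0$ for every $v\in\mathcal C$. If $\liminf_{n\in I}\|Fy_n\|>0$, then $z\in\mathcal S$ by Lemma 2.2. Otherwise $Fz=0$ by Assumption 3.1, and again $z\in\mathcal S$ because $z\in\mathcal C$. But (3.7) and weak lower semicontinuity give $\|x_0-z\|^2\le\|x_0-x^*\|^2-\eta$. This contradicts $x^*=P_{\mathcal S}(x_0)$ and proves (3.6).

By (3.4) and (3.6), there is $N$ such that $a_{n+1}-\eta\le(1-\alpha_n)(a_n-\eta)$ for all $n\ge N$. Hence

$$a_{n+1}-\eta\le(a_N-\eta)\prod_{k=N}^n(1-\alpha_k),$$

and the product tends to $0$ because $\sum_k\alpha_k=\infty$. So $\limsup_na_n\le\eta$ for every $\eta>0$, that is, $a_n\to0$. This means that $x_n\to x^*$ and $x_n-y_{n-1}\to0$, whence also $y_n\to x^*$. □

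The same proof covers prescribed step sizes, and thereby [15, Corollary 3.1].

**Corollary 3.1** *Under the hypotheses of Theorem 3.1, replace the rule (3.2) by any sequence $\{\lambda_n\}\subset[\underline\lambda,\overline\lambda]\subset(0,\frac1{2L})$. Then $\{x_n\}$ and $\{y_n\}$ converge strongly to $P_{\mathcal S}(x_0)$.*

**Proof.** The rule (3.2) was used only through Lemma 3.1, whose conclusion now holds with $\theta=\overline\lambda L$. □

**Remark 3.2** Three changes account for the simplification of [15].

(i) In [15], $\|x_{n+1}-y_n\|$ is estimated by splitting at $u_n$ and applying Young's inequality. This introduces $\epsilon$, a third term in the potential, and the need for separate estimates of $\|u_n-x^*\|$ and $\|x_{n+1}-x^*\|$. The first inequality in (3.5) makes all of these unnecessary.

(ii) The identity $\varphi(w_n)=\alpha_n\varphi(x_0)+(1-\alpha_n)\varphi(x_n)$ appears in expanded form in the proofs of [15, Lemma 3.3] and [9, Lemma 3.4]. Both then drop the negative term of $b_n$, so their recursions yield only boundedness. With that term kept, (3.7) supplies both the boundedness and the contradiction. The second recursion and the lemmas of [12, 14] are no longer needed.

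(iii) The residual $r_n$ controls $x_n-y_n$ and $u_n-y_n$ at the same index. We thus avoid the passage in [15] from $\|x_{n_i+1}-y_{n_i}\|\to0$ to $\|x_{n_i}-y_{n_i-1}\|\to0$, which along a subsequence requires a further argument.

**Remark 3.3** Several other ingredients are borrowed. The inequality $\langle d_n,y_n-x^*\rangle\ge0$ underlies projection and contraction methods [8] and is used in [15]. Adding a lagged term to the squared distance is customary for methods of Popov type [13, 3]. The last paragraph of the proof of Theorem 3.1 is the usual proof of Xu's lemma [19]. Grouping the residual with the perturbation term, as in (3.6), is a device that we recall from work on split feasibility problems such as [20]. Comparing distances to the anchor by weak lower semicontinuity is familiar from Haugazeau-type methods [1].

## 4 Conclusion and Discussion

Under the hypotheses of Shehu and Bai, strong convergence of their algorithm follows from the recursion (3.4) and one weak limit, for all $\mu\in(0,1/2)$ and $\gamma\in[0,2]$. The proof gives no rate of convergence, and we have not tested whether the newly admitted values of $\gamma$ help in practice. Since the analysis in [9] discards the same negative term, keeping it may shorten the proofs for other anchored methods as well.
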